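\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\M}{{\cal M}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{thr}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\numberwithin{equation}{section}

\begin{document}

\title{The sharp $L^p$ range for mean-variance hedging under restricted information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the martingale equation by which Mania, Tevzadze and Toronjadze describe mean-variance hedging with a continuous asset whose price is not observed. As in their work, drift and volatility are observable, and the observation filtration is continuous and immersed in the market filtration. We assume that the squared correlation between the price noise and its observable part is at most $r<1$. We find an exponent $p_+(r)>2$, determined by a first order differential equation, such that the martingale equation is well posed in $L^p$ for all $p$ strictly between $p_+$ and its conjugate $p_-$, with a bound independent of the drift. Uniqueness persists at $p_-$. One diffusion market, which has constant correlation and satisfies the reverse H\"older condition, shows that well-posedness fails for every other $p\ge1$. In this market the optimal hedging error of a constant claim has no moment of order $p_+$.
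\end{abstract}

\section{Introduction}

Let the discounted price of an asset be a continuous semimartingale
\begin{equation}\label{S}
S_t=S_0+M_t+\int_0^t\lambda_u\,d\la M\ra_u,\qquad
K_t=\int_0^t\lambda_u^2\,d\la M\ra_u<\infty,\qquad t\in[0,T],
\end{equation}
where $M$ is a continuous local martingale of a filtration $\F$. The hedger observes a subfiltration $\G$, to which $S$ need not be adapted. Both filtrations satisfy the usual conditions. Given a square integrable claim $H$, net of the initial capital, the hedger's problem is
\begin{equation}\label{mvh}
\text{to minimize}\quad E\big(H-(\pi\cdot S)_T\big)^2\quad\text{over}\quad\pi\in\Pi(\G).
\end{equation}
Here $\Pi(\G)$ consists of the $\G$-predictable $\pi$ with $E\int_0^T\pi^2d\la M\ra+E(\int_0^T|\pi\lambda|\,d\la M\ra)^2<\infty$.

Schweizer \cite{S} treated the case of a martingale price, and Pham \cite{P} the case of an observed price with an unobserved drift. Mania, Tevzadze and Toronjadze \cite{MTT,MTT2} allowed both a drift and an unobserved price. Their conditions are the following:

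\smallskip
A) $\lambda$ and $\la M\ra$ are predictable for $\G$;

B) $\G$-martingales remain local martingales in $\F$;

C) every $\G$-local martingale has continuous paths;

D) some equivalent local martingale measure for $S$ has a density process $Z$ with $E(Z_T^2|\F_\tau)\le CZ_\tau^2$ for all stopping times $\tau$ (the reverse H\"older condition).

\smallskip
Let $\wh M$ be the $\G$-optional projection of $M$, and put $\wh S=\wh M+\int\lambda\,d\la M\ra$ and $\rho^2=d\la\wh M\ra/d\la M\ra$. For $\rho^2<1$, problem (\ref{mvh}) is reduced in \cite{MTT} to the equation
\begin{equation}\label{eq}
Y_T=H-\int_0^T\pi^Y_t\,d\wh S_t,\qquad
\pi_t^Y=\frac{\lambda_tY_t+\rho_t^2\psi_t}{1-\rho_t^2}.
\end{equation}
The unknown is a $\G$-martingale $Y$, and $\psi$ is its Galtchouk--Kunita--Watanabe integrand with respect to $\wh M$. In (\ref{eq}) the datum $H$ is always $\G_T$-measurable. An observable claim is its own datum, and the optimal strategy is then $\pi^Y$. A general claim is first replaced by an observable variable $\wt H$. The case $H=1$ is the Markowitz problem, and in that case $Y_T/EY_T$ is the density that gives the $L^2$-approximating prices of observable claims.

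The basic estimate of \cite{MTT} is $\|Y_T\|_2\le\|H\|_2$. It does not involve $\lambda$. We ask how far this estimate, and the existence and uniqueness that go with it, extend beyond $L^2$. We work under the condition

\smallskip
E$_r$) $\rho_t^2\le r$ for all $t$, where $0<r<1$ is a constant.

\smallskip\noindent
It holds in the diffusion model of \cite{MTT}. Remark \ref{rem2} shows that the pointwise inequality $\rho^2<1$ cannot replace it.

The later work on quadratic hedging under restricted information that we know, such as \cite{CCR1,CCR2,AS}, concerns the square integrable theory. With complete information, $L^p$ properties of spaces of stochastic integrals are tied to reverse H\"older inequalities \cite{DMSSS,GK}, which restrict the drift. Equation (\ref{eq}) is also a fully coupled linear forward-backward equation. The passage from $L^2$ to $L^p$ for such equations is studied in \cite{Yo,MY} for Lipschitz coefficients, and this excludes unbounded $\lambda$. We are not aware of an earlier drift-independent estimate for (\ref{eq}) with any $p\ne2$.

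The answer involves an ordinary differential equation. For $p>2$ let $\xi_p$ be the solution of
\begin{equation}\label{ode}
\xi'(z)=-\frac{\xi(\xi+2v)}{\xi-zv},\qquad v=p-2-z,
\end{equation}
on $z<p-2$ which satisfies $\xi>(p-2)v$ and tends to $0$ as $z\uparrow p-2$. Let $\beta(p)$ be the root of $\xi_p(z)=pz$. By Proposition \ref{pode} these objects are well defined, and $\beta$ increases continuously from $0$ to $\infty$. Define $p_\pm=p_\pm(r)$ by
\begin{equation}\label{ppm}
\beta(p_+)=\frac{2(1-r)}{r},\qquad \frac1{p_-}+\frac1{p_+}=1.
\end{equation}
We shall see that
\begin{equation}\label{bounds}
1-r<1-\frac2{p_+}<\sqrt{1-r}
\end{equation}
and, with Euler's constant $\gamma$ and $\pi=3.14\ldots$,
\begin{equation}\label{asym}
p_+=\frac2r+\log\frac2r-\gamma+o(1)\quad(r\to0),\qquad
p_+-2\sim\sqrt{\frac{8(1-r)}{\pi}}\quad(r\to1).
\end{equation}

Write $\M^p$ for the space of $\G$-martingales with $E|Y_T|^p<\infty$. Our results are the following two theorems.

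\begin{thr}\label{T1}
Assume {\rm A)--C)} and {\rm E$_r$)}.

{\rm a)} If $p_-<p<p_+$ and $H\in L^p(\G_T)$, then $(\ref{eq})$ has a unique solution in $\M^p$, and
$$\|Y_T\|_p\le C(p,r)\|H\|_p.$$

{\rm b)} Equation $(\ref{eq})$ has at most one solution in $\M^{p_-}$.

{\rm c)} If {\rm D)} also holds, $2\le p<p_+$ and $H\in L^p(\G_T)$, then the optimal strategy $\pi^*$ of $(\ref{mvh})$ satisfies
$$\|H-(\pi^*\cdot S)_T\|_p\le C(p,r)\|H\|_p.$$
The constants depend only on $p$ and $r$.
\end{thr}

\begin{thr}\label{T2}
For every $r\in(0,1)$ there is a market driven by two Brownian motions, with $\rho^2\equiv r$, which satisfies {\rm A)--D)} and has the following properties.

{\rm a)} For $H=1$, equation $(\ref{eq})$ has no solution in $\M^{p_+}$, and $E|1-(\pi^*\cdot S)_T|^{p_+}=\infty$.

{\rm b)} For $H=0$, it has a nonzero solution which belongs to $\M^p$ for all $1\le p<p_-$.

{\rm c)} For some $H\in L^{p_-}(\G_T)$, it has no solution in $\M^{p_-}$.
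\end{thr}

Thus $(p_-,p_+)$ is exactly the range in which (\ref{eq}) is well posed for all these markets, and uniqueness holds for all of them exactly when $p\ge p_-$. Assuming D) enlarges neither range.

Section 2 contains the facts about (\ref{eq}) that we need, including a maximum principle. In Section 3 we build a special function from (\ref{ode}), following Burkholder's method \cite{B}. Theorem \ref{T1} is proved in Section 4 and Theorem \ref{T2} in Section 5. The Appendix contains the proof of (\ref{asym}). The form of the result, an open interval with conjugate endpoints and uniqueness at the lower one, is the same as for Beltrami operators \cite{AIS,PV}, although we use nothing from that theory.

\section{Definitions and auxiliary facts}

Conditions A)--C) and E$_r$) are in force in Sections 2--4, and all martingale notions there refer to $\G$. We use three facts from \cite[Section 2]{MTT}. First, $\wh M$ is a continuous local martingale with $d\la\wh M\ra\le d\la M\ra$. Second, if $\pi$ is predictable and $E\int_0^T\pi^2d\la M\ra<\infty$, then
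\begin{equation}\label{proj}
E\big((\pi\cdot M)_T\,|\,\G_T\big)=(\pi\cdot\wh M)_T.
\end{equation}
Third, under D) every such $\pi$ belongs to $\Pi(\G)$.

Put $\overline Y=\sup_t|Y_t|$. For any local martingale $Y$,
\begin{equation}\label{pib}
\int_0^T(\pi^Y)^2d\la M\ra\le\frac{2}{(1-r)^2}\Big(\int_0^TY^2dK+\la Y\ra_T\Big)<\infty .
\end{equation}
Since $K_T<\infty$, the integral in (\ref{eq}) is therefore always defined as an ordinary semimartingale integral. By (\ref{pib}) the equation is also \emph{closed}: if $Y^n$ solves it with datum $H^n$, and $Y^n_T\to Y_T$ and $H^n\to H$ in $L^p$ for some $p>1$, then $Y$ solves it with datum $H$.

Integration by parts shows that, for a local martingale $N$ and a predictable $\pi$ with $\int_0^T\pi^2d\la M\ra<\infty$,
\begin{equation}\label{ibp}
N\,(\pi\cdot\wh S)-\int(1-\rho^2)\,\pi\,\pi^N\,d\la M\ra\quad\text{is a local martingale.}
\end{equation}
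With a local martingale $Y$ we associate
$$
X=-\pi^Y\cdot\wh S,\qquad \Lambda=\int(1-\rho^2)(\pi^Y)^2\,d\la M\ra ,
$$
so that (\ref{eq}) reads $Y_T-X_T=H$. Let $b_r=2(1-r)/r$. From (\ref{ibp}) and E$_r$) we get
\begin{equation}\label{key}
X_0=0,\qquad XY+\Lambda\ \text{ is a local martingale},\qquad d\Lambda\ge\frac{b_r}2\,d\la X\ra .
\end{equation}
The drift $\lambda$ does not appear in (\ref{key}). This is why our estimates do not depend on it.

The next lemma is the $L^2$ result of \cite{MTT}. We include a proof because we do not assume D).

\begin{lem}\label{L2}
There is a linear map $H\mapsto Y^H$ from $L^2(\G_T)$ to solutions of $(\ref{eq})$ in $\M^2$ such that
$$E(Y^H_T)^2+E\Lambda_T\le EH^2,\qquad E\,H'Y_T^H=E\,HY_T^{H'}.$$
Under {\rm D)}, the strategy $\pi^{Y}$ with $Y=Y^H$ is the unique solution of $(\ref{mvh})$.
\end{lem}

\begin{proof}
Consider the form
$$((Y,N))=EY_TN_T+E\int_0^T(1-\rho^2)\pi^Y\pi^Nd\la M\ra.$$
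By (\ref{pib}) and Fatou's lemma, ${\cal D}=\{N\in\M^2:((N,N))<\infty\}$ is a Hilbert space. Let $Y=Y^H\in{\cal D}$ represent the functional $N\mapsto EHN_T$. The inequality and the symmetry follow at once.

Let $N$ be a bounded martingale with $N_T=0$ on $\{K_T>n\}$, and let $\sigma=\inf\{t:K_t\ge n+1\}\wedge T$. On $\{\sigma<T\}$ the martingale $N$ vanishes from time $\sigma$ on. Hence $N\in{\cal D}$ by (\ref{pib}). The supremum of $|X|$ on $[0,\sigma]$ is square integrable, so (\ref{ibp}) gives
$$-EN_TX_T=-EN_\sigma X_\sigma=E\int_0^T(1-\rho^2)\pi^Y\pi^Nd\la M\ra=EN_T(H-Y_T).$$
Thus $Y_T-X_T=H$ on $\{K_T\le n\}$ for every $n$, and $Y$ solves (\ref{eq}).

Under D) we have $\pi^Y\in\Pi(\G)$. By (\ref{proj}), the functional in (\ref{mvh}) equals
$$E\big(H-(\pi\cdot\wh S)_T\big)^2+E\int_0^T(1-\rho^2)\pi^2d\la M\ra.$$
It is strictly convex, and by (\ref{ibp}) its derivative vanishes at $\pi^Y$.
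\end{proof}

The definition of a solution gives no integrability of $X$ before time $T$. The following estimate controls $X$ on the set where $XY<0$, which will be enough.

\begin{lem}\label{neg}
Let $1<a\le2$, $Y\in\M^a$ and $X_T\in L^a$. Then
$$|Y_t|\,|X_t|^{a-1}I_{\{X_tY_t<0\}}\le C(a,r)\,E\big(\overline Y^{\,a}+|X_T|^a\,\big|\,\G_t\big),\qquad t\in[0,T].$$
In particular, if $a=2$, then $XY+\Lambda$ and $XY$ are supermartingales.
\end{lem}

\begin{proof}
Both sides are continuous in $t$, so we may fix $t$ and work on $\{X_tY_t<0\}$. Put
$$x=|X_t|,\qquad l=b_rx/2,\qquad \sigma=\inf\{s\ge t:|Y_s|\ge l\}\wedge T.$$
The function $f(u)=\tanh(u/x)$ satisfies $|f''|\le2f'/x$. By (\ref{key}), the drift of $Yf(X)$ on $[t,\sigma]$ is
$$-f'(X)\,d\Lambda+\tfrac12Yf''(X)\,d\la X\ra\le f'(X)\Big(\frac{|Y|}{x}-\frac{b_r}2\Big)d\la X\ra\le0 .$$
This process is dominated by $\overline Y$, so it is a supermartingale on $[t,\sigma]$. Its initial value is $-|Y_t|\tanh1$. Therefore
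$$|Y_t|\tanh 1\le E\big(|Y_\sigma f(X_\sigma)|\,\big|\,\G_t\big).$$
If $|Y_\sigma|\ge l$, then $|Y_\sigma f(X_\sigma)|\le l^{1-a}\,\overline Y^{\,a}$. Otherwise $\sigma=T$ and $|Y_\sigma f(X_\sigma)|\le|Y_T|(|X_T|/x)^{a-1}$. Multiplying by $x^{a-1}$ and using Young's inequality, we get the estimate. For $a=2$ it bounds the local supermartingales $XY+\Lambda$ and $XY$ from below by a uniformly integrable martingale.
\end{proof}

\begin{lem}[maximum principle]\label{max}
If $|H|\le h$ for a constant $h$ and $Y=Y^H$, then $\sgn(Y_t)(Y_t-X_t)\le h$ whenever $Y_t\ne0$.
\end{lem}

\begin{proof}
By Lemma \ref{neg}, $V=Y(Y-X-h)$ is a continuous submartingale. Fix $t$, and put $\Gamma=\{Y_t>0,\ Y_t-X_t>h\}$ and $\sigma=\inf\{s\ge t:V_s=0\}\wedge T$. Since $Y_T-X_T\le h$, we have $V_\sigma=0$ on $\Gamma$. Hence $EV_tI_\Gamma\le0$, and $P(\Gamma)=0$. Now repeat the argument for $-Y$ and use continuity in $t$.
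\end{proof}

\section{The critical exponent and a special function}

For a solution of (\ref{ode}) we write $\Delta=\xi-zv$. For $p>2$ we put $c=p-2$ and $q=p-1$, so that $\Delta=\xi-cv+v^2$.

\begin{prop}\label{pode}
For $p>2$, equation $(\ref{ode})$ has exactly one solution $\xi_p$ on $(-\infty,c)$ with $\xi>cv$ and $\xi(c-)=0$. It is decreasing and satisfies $\Delta>v^2$. The equation $\xi_p(z)=pz$ has exactly one root $\beta(p)$, and
\begin{equation}\label{bb}
\frac{c^2}{2q}<\beta(p)<c .
\end{equation}
The function $\beta$ is an increasing homeomorphism of $(2,\infty)$ onto $(0,\infty)$.
\end{prop}

\begin{proof}
Take $v$ as the independent variable, so that $d\xi/dv=\xi(\xi+2v)/\Delta$. On the half-line $\xi=cv$, $v>0$, the right side equals $cp>c$. Hence the solution $\xi^h$ with value $h>0$ at $v=0$ stays above this half-line. There $\Delta>v^2$ and $\xi/\Delta\le1+c/v$, so $\xi^h$ exists for all $v>0$. As $h\downarrow0$ these solutions decrease to a solution $\xi\ge cv$ on $v>0$. The inequality is strict by the same comparison of slopes. Since $\xi\le\xi^h$ for all $h$, we have $\xi\to0$ as $v\downarrow0$.

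In terms of $\Delta$ the equation is
$$\frac{d\Delta}{dv}=\Delta+2(z+2)v-c+z(z+2)\frac{v^2}{\Delta},\qquad z=c-v .$$
Let $\Delta_1,\Delta_2$ come from solutions of the stated kind, with parameters $c_1\le c_2$ in a bounded set. For $0<v\le c_1$ the last term is nonincreasing in $\Delta$, and $v^2/\Delta_i<1$. Therefore
$$\frac{d}{dv}|\Delta_2-\Delta_1|\le|\Delta_2-\Delta_1|+C(c_2-c_1).$$
Gronwall's inequality gives $|\Delta_2-\Delta_1|\le C(c_2-c_1)$ on $(0,c_1]$. For $c_1=c_2$ this proves uniqueness.

The function $v\mapsto\xi-p(c-v)$ has derivative at least $p$. It is negative near $v=0$ and positive at $v=c$. So the root $\beta$ is unique and lies in $(0,c)$, and by the last estimate it is locally Lipschitz in $p$. At the root, $\xi>cv$ reads $p\beta>c(c-\beta)$, which completes (\ref{bb}). The limits of $\beta$ at $2$ and at $\infty$ follow from (\ref{bb}).

Finally, $\zeta=\xi_p/p$ satisfies
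$$-\zeta'(z)=\frac{\zeta(\zeta+2u)}{\zeta-zu},\qquad u=1-\frac{z+2}{p}.$$
For fixed $z\ge0$ and $\zeta$, the right side increases strictly with $p$ as long as the denominator is positive. Let $p_1<p_2$. Then $\zeta_2>\zeta_1$ just to the left of $c_1$. At a largest meeting point in $[0,c_1)$ we would have $\zeta_2'\ge\zeta_1'$, while the equation gives $\zeta_2'<\zeta_1'$. Hence $\zeta_2>\zeta_1$ on $[0,c_1)$, and $\beta(p_2)>\beta(p_1)$.
\end{proof}

Since $4q=p^2-c^2$, inequality (\ref{bb}) at $p=p_+$ is the same as (\ref{bounds}).

The next lemma treats $p$ and its conjugate together. It rests on a symmetry of (\ref{ode}) which preserves $\beta$.

\begin{lem}\label{g}
Let $p>2$, $\beta=\beta(p)$, and let $a=p$ or $a=p/q$. There are a compact interval $I$, containing $[0,\beta]$ in its interior, and a continuous function $g$ on $\mathbb R$ with the following properties.

{\rm 1)} $g(z)$ has the sign of $z-\beta$.

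{\rm 2)} $g(z)=C_+z^{a-1}$ to the right of $I$, and $g(z)=-C_-|z|^{a-1}$ to the left of $I$, where $C_-\ge C_+>0$.

{\rm 3)} Inside $I$, $g$ is of class $C^2$, $g''$ is bounded and $\inf g'>0$. At both endpoints, $g'(z-)\ge g'(z+)$.

{\rm 4)} Off the endpoints there is a function $\Delta>0$ such that, with $v=a-2-z$,
\begin{equation}\label{gid}
g''-g'=-\frac{v^2}{\Delta}\,g',\qquad (z^2+2z)g'-a(a-1)g=\Delta g'.
\end{equation}
\end{lem}

\begin{proof}
We first find a positive solution $\xi$ of (\ref{ode}), with $a$ in place of $p$, on the open half-line which ends at $a-2$ and contains $0$, such that
\begin{equation}\label{curve}
\Delta>v^2,\qquad \xi\to0\ \text{ as }z\to a-2,\qquad \sgn(az-\xi)=\sgn(z-\beta).
\end{equation}
For $a=p$ we take $\xi_p$. For $a=p/q$ we transform the graph of $\xi=\xi_p$ by
$$\wt z=\frac{\xi-z}{q},\qquad\wt\xi=\frac\xi q .$$
As $z$ decreases from $c$ to $-\infty$, $\wt z$ increases from $a-2=-c/q$ to $\infty$, and $\wt z=\beta$ at $z=\beta$. With $\wt v=a-2-\wt z$ and $\wt\Delta=\wt\xi-\wt z\,\wt v$ we have
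$$\wt v=-\frac{v+\xi}{q},\qquad \wt\Delta=\frac{\Delta+\xi(\xi+2v)}{q^2}>\wt v^{\,2},\qquad a\wt z-\wt\xi=\frac{\xi-pz}{q^2},$$
$$\frac{d\wt\xi}{d\wt z}=\frac{\xi(\xi+2v)}{\Delta+\xi(\xi+2v)}=-\frac{\wt\xi(\wt\xi+2\wt v)}{\wt\Delta}.$$
So the new curve is a solution satisfying (\ref{curve}). We drop the tildes.

In both cases define
$$G(z)=\exp\int_0^z\Big(1-\frac{v^2}\Delta\Big),\qquad g=\frac{az-\xi}{a(a-1)}\,G .$$
Since $\Delta-v^2=\xi-(a-2)v$ and $z+v=a-2$,
$$\xi(\xi+2v)+(az-\xi)(\Delta-v^2)=a(a-2)\Delta .$$
Together with (\ref{ode}), this gives $g'=G$, and (\ref{gid}) follows.

Let $I$ have endpoints $a-2$ and $z_1$, where $z_1<0$ if $a>2$, and $z_1>\beta$ if $a<2$. Keep $g$ on $I$ and extend it continuously as in 2). If $a>2$, then $C_+$ is fixed and $C_-\to\infty$ as $z_1\uparrow0$. If $a<2$, then $C_-$ is fixed and $C_+\to0$ as $z_1\downarrow\beta$. So $z_1$ can be chosen with $C_-\ge C_+$.

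Outside $I$, (\ref{gid}) holds with $\Delta=-zv>0$. It remains to compare one-sided derivatives. Inside $I$ we have $g'=a(a-1)g/(az-\xi)$, and outside $I$ the same formula holds with $\xi=0$. Hence $g'$ is continuous at $a-2$. If $a>2$, then $z_1$ is the left endpoint, $g(z_1)<0$, and the inner derivative is the smaller one. If $a<2$, then $z_1$ is the right endpoint, $g(z_1)>0$, and the inner derivative is the larger one. In both cases $g'$ jumps down.
\end{proof}

Define
$$F(x,y)=|y|^ag(x/y)\quad(y\ne0),\qquad F(x,0)=0 .$$
This function is continuous, homogeneous of degree $a$, and satisfies $F(-x,-y)=F(x,y)$.

\begin{prop}\label{super}
Let $Y$ be a local martingale, $0<b\le b_r$ and $\Xi=(bX,Y)$. There is a constant $\kappa>0$, depending only on $g$, such that
$$F(\Xi_t)+\kappa b\Big(1-\frac b{b_r}\Big)\int_0^t|\Xi|^{a-2}I_{\{\Xi\ne0\}}\,d\Lambda$$
is a local supermartingale.
\end{prop}

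\begin{proof}
In a cone around the positive $x$-axis,
\begin{equation}\label{axis}
F(x,y)=\ell(x^{a-1}y),\qquad \ell(u)=\min(C_+u,C_-u).
\end{equation}
Off three lines through the origin, the second derivatives of $F$ are $O(|(x,y)|^{a-2})$. By 3) and (\ref{axis}), the kinks along these lines are concave. Hence $C|\cdot|^a-F$ is convex for large $C$. Convex functions preserve semimartingales (Meyer's theorem; see \cite{CP}), so $F(\Xi)$ is a continuous semimartingale. Let $D$ be its finite variation part.

Put $U=bX$ and $J=b\Lambda-\frac12\la U\ra$, and let $B$ be the finite variation part of $U$. By (\ref{key}),
\begin{equation}\label{dB}
Y\,dB+d\la U,Y\ra+\tfrac12d\la U\ra+dJ=0,\qquad dJ\ge b(1-b/b_r)\,d\Lambda\ge0 .
\end{equation}
It suffices to show that $dD\le-\kappa|\Xi|^{a-2}dJ$ on $\{\Xi\ne0\}$ and $dD=0$ on $\{\Xi=0\}$. In the first two steps we work on stochastic intervals during which $\Xi$ stays in a compact subset of the region considered.

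\emph{The region $y\ne0$.} By symmetry let $Y>0$. Where $F$ is smooth, It\^o's formula and (\ref{dB}) give
$$dD=\frac12\Big(F_{xx}-\frac{F_x}Y\Big)d\la U\ra+\Big(F_{xy}-\frac{F_x}{Y}\Big)d\la U,Y\ra+\frac12F_{yy}\,d\la Y\ra-\frac{F_x}{Y}\,dJ .$$
With $z=U/Y$, we have $F_x/Y=Y^{a-2}g'$, $F_{xx}=Y^{a-2}g''$ and
$$F_{xy}=Y^{a-2}\big((a-1)g'-zg''\big),\qquad F_{yy}=Y^{a-2}\big(a(a-1)g-2(a-1)zg'+z^2g''\big).$$
Put $dn=dU-z\,dY$. Then $Y^{2-a}dD+g'\,dJ$ is one half of
\begin{equation}\label{form}
(g''-g')\,d\la n\ra+2vg'\,d\la n,Y\ra-\big((z^2+2z)g'-a(a-1)g\big)\,d\la Y\ra .
\end{equation}
By (\ref{gid}) this expression equals
$$-\frac{g'}{\Delta}\big(v^2d\la n\ra-2v\Delta\,d\la n,Y\ra+\Delta^2d\la Y\ra\big)\le0.$$

To include the endpoints of $I$, apply the It\^o--Tanaka formula to $g(z)$, with left derivatives \cite[Chapter VI]{RY}. It adds a local time term, which is nonpositive by 3). On a level set of $z$ we have $d\la n\ra=Y^2d\la z\ra=0$, so (\ref{form}) reduces there to $-\Delta(z-)g'(z-)\,d\la Y\ra\le0$. Thus $dD\le-Y^{a-2}g'\,dJ$ in the whole region. Finally, $g'(z)\ge\kappa(1+z^2)^{(a-2)/2}$ by 2) and 3).

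\emph{A cone around the $x$-axis.} By symmetry let $U>0$. By (\ref{dB}) the drift of $U^{a-1}Y$ is
$$-(a-1)U^{a-2}\Big(dJ+\frac12\Big(1-(a-2)\frac YU\Big)d\la U\ra\Big).$$
In a narrow enough cone this is at most $-(a-1)U^{a-2}dJ$. The function $\ell$ in (\ref{axis}) is concave and has slope at least $C_+>0$, so Tanaka's formula gives the required bound.

\emph{The origin.} For large $C$, the semimartingales $V^\pm=C|\Xi|^a\pm F(\Xi)$ are nonnegative and vanish exactly on $\{\Xi=0\}$. By Tanaka's formula, both integrals $\int I_{\{\Xi=0\}}dV^\pm$ are increasing processes. Their sum is $2C\int I_{\{\Xi=0\}}\,d|\Xi|^a$. This is zero by the It\^o--Tanaka formula for the semimartingale $|\Xi|$, because the derivative of $u\mapsto|u|^a$ is continuous and vanishes at $0$. So both integrals vanish. Hence $\int I_{\{\Xi=0\}}dF(\Xi)=0$, and $dD=0$ on $\{\Xi=0\}$.
\end{proof}

\section{The martingale equation and mean-variance hedging in $L^p$}

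This section contains the proof of Theorem \ref{T1}.

\medskip
\emph{Proof of} b). By linearity, let $Y\in\M^{p_-}$ satisfy $X_T=Y_T$. Take $p=p_+$, $a=p_-$ and $b=b_r=\beta(p)$. By Lemma \ref{g},
$$F(bx,y)\ge-C\big(|y|^a+|y|\,|x|^{a-1}I_{\{xy<0\}}\big).$$
By Lemma \ref{neg} and Doob's inequality, $F(\Xi)$ is bounded below by a uniformly integrable martingale. It is therefore a supermartingale. Its terminal value is $|Y_T|^ag(\beta)=0$, so $F(\Xi)\ge0$ at all times. Since $g<0$ on the negative half-line, $XY\ge0$. Thus $XY$ is a nonnegative local supermartingale starting from $0$, and $Y_T^2=X_TY_T=0$. \qed

\medskip
\emph{Proof of} a). Uniqueness follows from b), and the exponent $2$ is covered by Lemma \ref{L2}. Let $a\in(p_-,p_+)$, $a\ne2$, and let $p$ be the larger of $a$ and its conjugate. Then $2<p<p_+$, so we can fix $b$ with
$$\beta=\beta(p)<b<b_r .$$

Suppose first that $H$ is bounded, and let $Y=Y^H$. If $F(bx,y)<0$, then $y\ne0$ and $x/y<\beta/b<1$. Consequently
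$$|x|+|y|\le C|y|(1-x/y)=C\sgn(y)(y-x).$$
By Lemma \ref{max}, $\Xi$ is bounded on the set where $F(\Xi)<0$. So $F(\Xi)$ is bounded below by a constant. Also $F(\Xi_0)=g(0)|Y_0|^a\le0$. Proposition \ref{super} and Fatou's lemma now give
$$EF(\Xi_T)+\kappa b\Big(1-\frac b{b_r}\Big)E\int_0^T|\Xi|^{a-2}I_{\{\Xi\neq0\}}\,d\Lambda\le0 .$$
On the diagonal, $F(by,y)=g(b)|y|^a$ with $g(b)>0$. By continuity and homogeneity,
$$|y|^a\le\frac{2}{g(b)}F(bx,y)+C|y-x|^a\qquad\text{for all }x,y .$$
Since $Y_T-X_T=H$, we conclude that
\begin{equation}\label{apr}
E|Y_T|^a+E\int_0^T|\Xi|^{a-2}I_{\{\Xi\ne0\}}\,d\Lambda\le C(a,r)\,E|H|^a .
\end{equation}

For general $H\in L^a$, take bounded $H^n\to H$ in $L^a$. By (\ref{apr}) and linearity, $Y^{H^n}$ converges in $\M^a$. The limit satisfies the stated bound, and it is a solution because the equation is closed. \qed

\medskip
\emph{Proof of} c). By Lemma \ref{L2}, $\pi^*=\pi^Y$ with $Y=Y^H$, and so
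$$H-(\pi^*\cdot S)_T=Y_T-(\pi^Y\cdot M)_T+(\pi^Y\cdot\wh M)_T .$$
Both stochastic integrals have quadratic variation at most $\Lambda_T/(1-r)$. In view of a) and the Burkholder--Davis--Gundy inequality, it suffices to prove
\begin{equation}\label{en}
E\Lambda_T^{k}\le C(p,r)\,E|H|^p,\qquad k=p/2 .
\end{equation}
For $k=1$ this is part of Lemma \ref{L2}. Let $k>1$. By truncation, (\ref{pib}) and Fatou's lemma, we may take $H$ bounded.

Put $h_t=E(H^2|\G_t)$ and $W=|XY|+h$. We have $X_TY_T=Y_T(Y_T-H)\ge-H^2$. Since $XY+\Lambda$ is a supermartingale,
$$E(\Lambda_T-\Lambda_\tau|\G_\tau)\le W_\tau\qquad\text{for all stopping times }\tau.$$
The same inequality holds for the bounded process $A=\Lambda\wedge n$. We claim that
\begin{equation}\label{wolff}
EA_T^k\le C_k\,E\int_0^TW^{k-1}dA .
\end{equation}
For $k\le2$, write $A_T^k=k\int_0^T(A_T-A_t)^{k-1}dA_t$, and use optional projection and Jensen's inequality. For $k>2$, write $A_T^k=k(k-1)\int_0^TA_t^{k-2}(A_T-A_t)\,dA_t$, and use optional projection and the bound $k(k-1)A^{k-2}W\le\frac k2A^{k-1}+CW^{k-1}$. The first term contributes $\frac12EA_T^k$, which is absorbed on the left. This proves (\ref{wolff}).

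Now $|XY|^{k-1}\le C|\Xi|^{p-2}$. Hence (\ref{wolff}) and (\ref{apr}) give
$$EA_T^k\le CE|H|^p+CE\big(\overline h^{\,k-1}A_T\big)\le CE|H|^p+CE\overline h^{\,k}+\tfrac12EA_T^k .$$
By Doob's inequality $E\overline h^{\,k}\le CE|H|^p$. Letting $n\to\infty$, we obtain (\ref{en}). \qed

\section{An extremal diffusion market model}

Fix $r\in(0,1)$. In this section
$$p=p_+(r),\qquad c=p-2,\qquad q=p-1,\qquad \beta=\beta(p)=b_r,\qquad\rho=\sqrt r .$$
Let $w,w^\bot$ be independent Brownian motions. Let $\F$ be their augmented filtration, and $\G$ that of $w$. Put $M=\rho w+\sqrt{1-r}\,w^\bot$. Then $\la M\ra_t=t$ and $\wh M=\rho w$, and conditions B), C) and E$_r$) hold.

We parametrize the arc of the graph of $\xi_p$ over $[\beta,c)$ by the system
\begin{equation}\label{sys}
\dot z=\Delta=\xi-zv,\qquad\dot\xi=-2m\xi,\qquad z(0)=\beta,\quad\xi(0)=p\beta,
\end{equation}
where $v=c-z$, $m=v+\xi/2$, and the dot denotes $d/ds$. The vector field is polynomial, and $(c,0)$ is a rest point. So the solution exists for all $s\ge0$, with $z$ strictly increasing, $\xi$ strictly decreasing, and
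$$\beta\le z<c,\qquad cv<\xi\le pz .$$

Let $\tau$ be the first zero of
$$1+\int_0^t\frac{dw_u}{\sqrt{T-u}}-\frac c2\int_0^t\frac{du}{T-u}.$$
This is a time-changed Brownian motion with negative drift, so $\tau<T$ a.s. Put
$$\phi_t=(T-t)^{-1/2}I_{\{t\le\tau\}},\qquad N=\phi\cdot w,\qquad \eta=1+N-\frac c2\la N\ra .$$
Thus $\eta\ge0$, $\eta_0=1$ and $\eta_T=0$. The market is defined by
\begin{equation}\label{market}
dS_t=\lambda_t\,dt+dM_t,\qquad\lambda_t=-\rho\,\phi_t\,m(\eta_t).
\end{equation}
Since $m$ is bounded and $\la N\ra_T<\infty$, both (\ref{S}) and A) hold. In stochastic expressions below, functions of $s$ are evaluated at $s=\eta_t$.

\begin{prop}\label{RH}
The market $(\ref{market})$ satisfies {\rm D)}.
\end{prop}

\begin{proof}
By (\ref{bounds}), the number $\delta=1-r-c^2/p^2$ lies in $(0,1)$. Put
$$\Psi=pz-(1-\delta)\xi,\qquad j=\dot\Psi/\Psi .$$
Then $\delta p\beta\le\Psi\le pz\le pc$. Define
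$$\alpha=m-(1-r)(m+j),\qquad\nu=\rho\sqrt{1-r}\,(m+j),\qquad Z={\cal E}\big(\alpha\phi\cdot w+\nu\phi\cdot w^\bot\big).$$
Since $\rho\alpha+\sqrt{1-r}\,\nu=\rho m$, the process $ZS$ is a local martingale. Also $Z_T>0$.

By It\^o's formula, the drift of $Z^2\Psi$ is $Z^2\Psi\,d\la N\ra$ multiplied by
\begin{equation}\label{dr}
\alpha^2+\nu^2+2\alpha j+\frac{\ddot\Psi-c\dot\Psi}{2\Psi}
=\frac{{\cal K}\Psi}{\Psi}-(1-r)\frac{(\dot\Psi+m\Psi)^2}{\Psi^2},
\end{equation}
where ${\cal K}f=\frac12\ddot f+(2m-\frac c2)\dot f+m^2f$. From (\ref{sys}) we get $\ddot z=-2m\xi+(z-v)\Delta$ and $\dot m=-\Delta-m\xi$. Hence
$${\cal K}z=\frac{\xi^2}4(z+2),\qquad{\cal K}\xi=\frac{\xi^2}{4}(\xi+2p),\qquad\dot z+mz=\frac\xi2(z+2),\qquad\dot\xi+m\xi=-m\xi .$$
It follows that ${\cal K}\Psi=\frac14\xi^2(\Psi+2p\delta)$ and $\dot\Psi+m\Psi\ge\frac12p\xi(z+2)$. Since $\Psi\le pz$, the expression (\ref{dr}) is at most
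$$\frac{p^2\xi^2}{4\Psi^2}\Big(z^2+2\delta z-\Big(\frac{c^2}{p^2}+\delta\Big)(z+2)^2\Big).$$
This is nonpositive, because $z/(z+2)\le c/p$ and $2z\le(z+2)^2$.

Thus $Z^2\Psi$ is a positive $\F$-supermartingale. For stopping times $\sigma\le\sigma'$ we get $E(Z_{\sigma'}^2|\F_\sigma)\le c(\delta\beta)^{-1}Z_\sigma^2$. So $Z$ is a square integrable martingale, and it is the density process required in D).
\end{proof}

In this market equation (\ref{eq}) has two explicit solutions with constant data. Put
$$\mu_1=v,\quad f_1=z,\qquad\mu_2=v+\xi,\quad f_2=\frac{\xi-z}{q},\qquad Y^{(i)}={\cal E}(\mu_i\cdot N),$$
and let $X^{(i)}$ be the process associated with $Y^{(i)}$ in Section 2. The functions $f_i$ are bounded, and
\begin{equation}\label{f}
f_1(0)=f_2(0)=\beta,\qquad f_2(1)<\beta<f_1(1).
\end{equation}

\begin{lem}\label{two}
For $i=1,2$,
\begin{equation}\label{fX}
f_i(\eta)\,Y^{(i)}=f_i(1)+\beta X^{(i)} .
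\end{equation}
In particular, the local martingale $Y^{(i)}$ satisfies $(\ref{eq})$ with $H=f_i(1)/\beta$. Moreover,
\begin{equation}\label{power}
Y^{(2)}\le e^{c}\,\big(Y^{(1)}\big)^q .
\end{equation}
\end{lem}

\begin{proof}
Put $e_i=2(m-\mu_i)$, so that $e_1=\xi$ and $e_2=-\xi$. For $Y=Y^{(i)}$ we have $(1-r)\pi^Y=\rho\phi(\mu_i-m)Y$. Also $\phi\,d\wh S=\rho(dN-m\,d\la N\ra)$. Hence
$$\beta\,dX^{(i)}=e_iY^{(i)}\big(dN-m\,d\la N\ra\big).$$
Let $\chi_i=\dot\mu_i+\mu_i^2-c\mu_i$. Substitution in (\ref{sys}) gives
$$\chi_1=-\xi,\qquad\chi_2=-q\xi,\qquad\dot f_i+\mu_if_i=e_i,\qquad(\mu_i-c)e_i=f_i\chi_i .$$
Differentiating the third identity and using the fourth, we obtain
$$\ddot f_i+(2\mu_i-c)\dot f_i=\dot e_i+(\mu_i-c)e_i-f_i\chi_i=-2me_i .$$
By It\^o's formula,
$$d\big(f_iY^{(i)}\big)=Y^{(i)}\Big((\dot f_i+\mu_if_i)\,dN+\tfrac12\big(\ddot f_i+(2\mu_i-c)\dot f_i\big)d\la N\ra\Big)=\beta\,dX^{(i)}.$$
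This proves (\ref{fX}). At time $T$ it becomes (\ref{eq}), by (\ref{f}).

It\^o's formula also gives
$$\log Y_t^{(i)}=\int_1^{\eta_t}\mu_i(s)\,ds-\frac12\int_0^t\chi_i\,d\la N\ra .$$
Since $\chi_2=q\chi_1$,
$$\log Y_t^{(2)}-q\log Y_t^{(1)}=\int_1^{\eta_t}(\xi-cv)\,ds .$$
Here $0<\xi-cv<\Delta=\dot z$, so the integral is at most $c$.
\end{proof}

\emph{Proof of Theorem \ref{T2}.} Conditions A)--D) have been checked.

a) By (\ref{fX}),
$$\beta\big(Y^{(1)}\big)^2\le f_1(\eta)\big(Y^{(1)}\big)^2=f_1(1)Y^{(1)}+\beta X^{(1)}Y^{(1)}.$$
By (\ref{key}) the right side is a positive local supermartingale. Hence $Y^{(1)}\in\M^2$. By Theorem \ref{T1}, $Y=\beta Y^{(1)}/f_1(1)$ is the only solution in $\M^2$ with $H=1$, and it belongs to $\M^a$ for all $a<p$.

Consider the process
$$(f_1-f_2)(\eta)\,Y^{(1)}Y^{(2)}=\big(f_1(1)+\beta X^{(1)}\big)Y^{(2)}-\big(f_2(1)+\beta X^{(2)}\big)Y^{(1)} .$$
By (\ref{ibp}), $X^{(1)}Y^{(2)}$ and $X^{(2)}Y^{(1)}$ have the same drift, so this is a local martingale. By (\ref{f}), it starts at a positive value and ends at $0$. By (\ref{power}), it is dominated by $C\,\overline Y^{\,p}$. If $EY_T^p$ were finite, Doob's inequality would make it a true martingale, which is impossible. Thus $EY_T^p=\infty$.

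By Lemma \ref{L2} and (\ref{proj}), $Y_T=E(1-(\pi^*\cdot S)_T|\G_T)$. So the hedging error also has an infinite moment of order $p$.

b) By (\ref{power}) and the integrability of $Y^{(1)}$ just obtained, $\sup_tY_t^{(2)}\in L^a$ for all $a<p/q=p_-$. Hence
$$f_1(1)\,Y^{(2)}-f_2(1)\,Y^{(1)}$$
belongs to $\M^a$ for $1\le a<p_-$. It solves (\ref{eq}) with $H=0$, and its initial value $f_1(1)-f_2(1)$ is positive.

c) Suppose that every $H\in L^{p_-}(\G_T)$ admits a solution in $\M^{p_-}$. This solution is unique by Theorem \ref{T1}. The solution map is therefore linear and has a closed graph, so it is bounded. For bounded $H$ it coincides with $H\mapsto Y^H$. With $Y$ as in a), the symmetry in Lemma \ref{L2} gives
$$|E\,HY_T|=|E\,Y_T^H|\le C\|H\|_{p_-}$$
for all bounded $H$. This forces $Y_T\in L^{p_+}$, contrary to a). \qed

\medskip
Two further examples show that the other restrictions in Theorem \ref{T1} cannot simply be dropped.

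\begin{rem}\label{rem1}
For claims that are not $\G_T$-measurable, part c) fails for every $p>2$, even with $\rho=0$. Take $T=3$, $M=w^\bot$, $H=M_1$, and an event $\Gamma\in\sigma(w_2-w_1)$ of probability $n^{-2}$. Let $\lambda$ equal $n$ on $(0,1]$, $0$ on $(1,2]$, and $nI_{\Gamma^c}$ on $(2,3]$. Then $K_T$ is bounded, so D) holds. After minimization over the trading on $(1,3]$, the functional in (\ref{mvh}) is
$$E\int_0^1(1-\pi_t)^2dt+k\,E\Big(\int_0^1\pi_t\,dt\Big)^2,\qquad k=1+\frac{n^2-1}{n^2+1}\le2 .$$
So $\pi^*=1/(1+k)\ge1/3$ on $(0,1]$. On $\Gamma$, the conditional mean of the hedging error given $\G_T$ is at most $-n/3$. The $p$-th moment of the error is therefore at least $3^{-p}n^{p-2}$, while $\|H\|_p$ does not depend on $n$.
\end{rem}

\begin{rem}\label{rem2}
If $\rho_t^2<1$ holds only pointwise, uniqueness can fail in $\M^2$. Let $\lambda=0$ and $dM=\rho\,dw+\sqrt{1-\rho^2}\,dw^\bot$, where $1-\rho_t^2=(T-t)/(2T)$ for $t<T$ and $\rho_T=0$. Let $L$ be the process $1+\int(T-u)^{-1/2}dw_u$ stopped at its first zero, so that $L_T=0$. Then $Y=1+\int(1-\rho^2)\,dL$ belongs to $\M^2$, and $\pi^Y\cdot\wh S=\int\rho^2dL$. Hence $Y_T+(\pi^Y\cdot\wh S)_T=L_T=0$, although $Y_0=1$. Under the pointwise condition, the uniqueness assertion in the main theorem of \cite{MTT} thus needs a smaller class of solutions than $\M^2$.
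\end{rem}

\appendix
\section{Appendix}

\emph{Proof of} (\ref{asym}). Let $p=p_+(r)$, $c=p-2$ and $\beta=\beta(p)=2/r-2$. We work on the arc $\beta\le z<c$ of the graph of $\xi_p$.

Let $r\to0$, so that $p\to\infty$. As $v$ increases from $0$ to $c-\beta$, the ratio $R=\xi/z$ increases from $0$ to $p$. Since $\Delta=z(R-v)>0$, we have $0<v<R$. Equation (\ref{ode}) becomes
$$\frac{dv}{dR}=\frac{z}{z+1+v/R}\cdot\frac{R-v}{R^2}.$$
The first factor lies between $\beta/(\beta+2)=1-r$ and $1$. We integrate the two resulting differential inequalities with the factors $e^{-k/R}$, for $k=1-r$ and $k=1$. This gives
$$\Phi(1-r)\le c-\beta\le\Phi(1),\qquad\Phi(k)=k\,e^{k/p}\int_{k/p}^\infty\frac{e^{-t}}{t}\,dt .$$
By (\ref{bb}), $r=O(1/p)$. Also $\int_x^\infty t^{-1}e^{-t}dt=-\log x-\gamma+O(x)$ as $x\downarrow0$. So both bounds equal $\log p-\gamma+o(1)$. Since $c-\beta=p-2/r$, we get $p\sim2/r$, and then the first formula of (\ref{asym}).

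Let $r\to1$, so that $c\to0$ and $\beta\to0$. Put $\sigma=\sqrt\xi$ and $u=z/\sigma$. As $z$ increases along the arc, $u$ increases from $u_0=\sqrt{\beta/p}$ to $\infty$. Equation (\ref{ode}) becomes
$$\frac{d\sigma}{du}=-\frac{\xi+2v}{z+2}=u\sigma-c-\frac{\Delta}{z+2}.$$
On the arc, $\sigma$ is bounded and $0<\Delta\le\xi\le p\beta$. Multiplying by $e^{-u^2/2}$ and integrating, we obtain
$$\sqrt{p\beta}=e^{u_0^2/2}\int_{u_0}^\infty e^{-u^2/2}\Big(c+\frac\Delta{z+2}\Big)du=\big(\sqrt{\pi/2}+o(1)\big)\,c+O(\beta).$$
Hence $\beta\sim\pi c^2/4$. Since $\beta\sim2(1-r)$, this is the second formula. \qed

\end{document}
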